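# Adversarial Risk and Robustness Beyond the Uniform Distribution: Harper's Theorem for Positively Correlated Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, asymptotically, the least adversarial risk that a classifier with a given error can have on positively correlated data. Diochnos, Mahloujifar and Mahmoody obtained such a bound for the uniform distribution on $\{0,1\}^n$ from Harper's isoperimetric theorem. They asked what happens for other distributions, and for images in particular.

We consider *monotone* distributions: images of independent random variables under a nondecreasing map, which need not be smooth. Every positive FKG measure is of this kind. Let $\sigma$ be the standard deviation of the sum of the coordinates. Under a weak short-range condition on the covariance matrix alone, we prove that the $r$-neighborhood of every set of fixed probability $\mu$ has probability at least
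$$\Phi\big(\Phi^{-1}(\mu)+r/\sigma\big)-o(1),$$
and that Hamming balls attain this value. The error term is explicit, and we assume no Markov property, symmetry or high-temperature condition. Long-range correlations are also allowed when they act almost linearly through Gaussian latent variables.

This solves the isoperimetric problem at its natural scale for the plus state of the Ising model, in every dimension and at every non-critical point. It does the same for dead-leaves images and for quantized Gaussian fields with power-law correlations. For a stationary monotone source, the $O(\sqrt n)$ barrier on robustness holds if and only if the covariances are summable.

## 1 Introduction

A classifier can be accurate and still make a mistake close to almost every input. Diochnos, Mahloujifar and Mahmoody [DMM18] showed that this is unavoidable for uniform instances in $\{0,1\}^n$. They measured adversarial risk as the probability of being within distance $r$ of the *error region*, the set of misclassified instances. By Harper's theorem [Har66], Hamming balls have the smallest neighborhoods. Consequently, about $1.17\sqrt n$ bit flips raise an error of $1\%$ to a risk of $50\%$.

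**Our goal.** The same work asks how to treat other distributions, how the resulting bounds compare with the uniform case, and whether the theory can reach images. We want an exact answer for distributions whose pixels are strongly dependent, including the optimal error region. Proofs of Harper's theorem rearrange a set while preserving its cardinality, so they do not apply when points have different probabilities.

**Studying monotone distributions.** In most basic image models, one bright pixel makes other pixels more likely to be bright. Typically the image can be generated from independent latent variables so that raising a latent variable never darkens a pixel. This is the structure we assume. A single latent variable may still change arbitrarily many pixels.

**Related previous work.** Mahloujifar et al. [MDM19] extended the $O(\sqrt n)$ barrier to concentrated spaces. Fawzi et al. [FFF18] transferred Gaussian isoperimetry through smooth generators, with a loss that depends on their modulus of continuity. The work of [MZME19] searches empirically for error regions with small neighborhoods.

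For dependent pixels, concentration inequalities are known under Dobrushin's condition [Kül03] and, in weaker forms, at very low temperature [CCKR07]. Isoperimetric inequalities with unsharp constants are known under high-temperature mixing conditions; see Zegarliński [Zeg01] and the recent work of Chen, Chen and Zhang [CCZ26]. Alon, Boppana and Spencer [ABS98] found the sharp exponent for products of graphs at radii much larger than $\sqrt n$. To our knowledge, the optimal neighborhood size at radius $\Theta(\sqrt n)$ was not known for the lattice Ising model, even at high temperature.

The closest result in spirit is Newman's central limit theorem [New80]. It says that the *sum* of a stationary, positively associated field with summable covariances is asymptotically Gaussian. Newman's covariance comparison also bounds robustness by $O(\sigma)$, so that order of magnitude is not new. For monotone fields, we turn his statement about one statistic into a sharp statement about every set.

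**Discussion.** Our bounds have an additive error. They are informative for constant initial error and radii of order $\sigma$, which is the regime of [DMM18]. They do not address a single bit flip or exponentially small errors. Some such restriction is necessary, because the low-temperature Ising model does not have Gaussian tails [Sch87]. Our theorem concerns standard image models, and we do not claim that natural images satisfy its hypotheses.

### 1.1 Our Contribution and Results

**Exact inherent bounds.** Theorem 4.1 states that the least error-region risk at radius $r$, over all classifiers with error at least $\mu$, is
$$\Phi\big(\Phi^{-1}(\mu)+r/\sigma\big)\ \pm\ O\big(\theta^{1/26}/\mu\big).$$
If $C$ is the covariance matrix of the pixels and $\chi_v=\sum_u C_{uv}$, one may take
$$\theta=\frac1{\sigma^2}\sum_{u,v}\min\Big\{C_{uv},\ \frac{\chi_u+\chi_v}{\sigma}\Big\}.$$
Roughly, $\theta$ is the share of $\sigma^2$ contributed by very weakly correlated pairs. When it is small, the single number $\sigma$ determines the whole optimal risk curve. We also obtain the optimal robustness and matching bounds for the other two definitions of risk in [DMM18].

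| Adversarial goal | Monotone, $\theta\to0$ | Stationary, covariances summing to $\chi$ | Uniform |
|---|---|---|---|
| Raise risk from $0.01$ to $0.99$ | $4.653\,\sigma$ | $4.653\sqrt{\chi n}$ | $2.326\sqrt n$ |
| Raise risk from $0.01$ to $0.50$ | $2.326\,\sigma$ | $2.326\sqrt{\chi n}$ | $1.163\sqrt n$ |
| Reach an error region of mass $0.01$, on average | $2.330\,\sigma$ | $2.330\sqrt{\chi n}$ | $1.165\sqrt n$ |

*Table 1: Asymptotic budgets, rounded, that suffice against every classifier and are necessary against the best one.*

**Image models.** In Section 3 we verify the hypotheses for Ising, dead-leaves and Gaussian images. For Gaussian images on $\mathbb Z^d$ with correlations of order $|v|^{-\alpha}$, where $0<\alpha<d$, the same curve holds at the larger scale $\sigma\asymp n^{1-\alpha/(2d)}$.

**Technique.** We follow the martingale proof of Bobkov's inequality [Bob97] due to Capitaine, Hsu and Ledoux [CHL97] and Barthe and Maurey [BM00]. Reveal the latent variables one at a time. By monotonicity, each moves the distance to the error region by at most as much as it moves the total brightness. This gives the right variance bound, but isoperimetry needs more: the large moves might occur just when the image is near the boundary of the error region. The main new step, Lemmas 4.7 and 4.8, rules this out using only covariances.

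## 2 Definitions of Adversarial Risk and Monotone Distributions

**Notation.** Instances lie in $\mathcal X=Q^n$, where $Q\subset[0,1]$ is a finite set of gray levels. Distance is measured in $\ell_1$, which is the Hamming distance when $Q=\{0,1\}$. For $\mathcal E\subseteq\mathcal X$, let $\mathcal E_r=\{x:\operatorname{dist}(x,\mathcal E)\le r\}$.

The *brightness* of $x$ is $M(x)=\sum_v x_v$, and a *ball* is a set $\{x:M(x)\le m\}$. We write $X$ for a sample from a distribution $D$ and assume $\sigma^2=\operatorname{Var}M(X)>0$.

The standard normal density and distribution function are $\varphi$ and $\Phi$. Put
$$T_t(\mu)=\Phi\big(\Phi^{-1}(\mu)+t\big),\qquad I(p)=\varphi\big(\Phi^{-1}(p)\big).$$
The letter $K$ denotes an absolute constant that may change from line to line.

**Definition 2.1 (Risk and robustness [DMM18]).** Let $h$ be a hypothesis, $c$ a concept, and $\mathcal E=\{h\ne c\}$. The error-region risk and robustness are
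$$\mathsf{Risk}^{\rm ER}_r(h,c)=D(\mathcal E_r),\qquad \mathsf{Rob}^{\rm ER}(h,c)=\mathbf E\operatorname{dist}(X,\mathcal E).$$
The prediction-change risk $\mathsf{Risk}^{\rm PC}_r(h)$ is the probability that some $x'$ within distance $r$ of $X$ has $h(x')\ne h(X)$. The corrupted-instance risk $\mathsf{Risk}^{\rm CI}_r(h,c)$ uses the condition $h(x')\neq c(X)$ instead.

**Definition 2.2 (Monotone distribution).** A distribution $D$ is *monotone* if it is the law of $X=\Theta(\xi,\omega)$, where:

- $\xi=(\xi_j)$ and $\omega=(\omega_k)$ are countable, possibly empty, families of real random variables, all independent;
- the $\xi_j$ are standard Gaussians, and the $\omega_k$ have arbitrary laws;
- the measurable map $\Theta$, called the *generator*, is nondecreasing for the coordinatewise order.

Any Gaussian variable may be listed among the $\omega_k$. The separate family $\xi$ is needed only for long-range correlations.

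**Definition 2.3 (Defect).** Given a generator, let $C_{uv}=\mathbf E\operatorname{Cov}(X_u,X_v\mid\xi)$ and $\chi_v=\sum_uC_{uv}$. Define
$$\rho=\frac1{\sigma^2}\sum_{u,v}\min\Big\{C_{uv},\frac{\chi_u+\chi_v}\sigma\Big\},\qquad
\lambda=\frac1{\sigma^2}\min_{\ell,S}\ \mathbf E\big(M-\ell\cdot\xi-S(\omega)\big)^2 .$$
The minimum is over square-summable vectors $\ell$ and square-integrable functions $S$. The *defect* is $\theta=\rho+\sqrt\lambda$.

Both $\rho$ and $\lambda$ lie in $[0,1]$. If $\xi$ is empty, then $\lambda=0$ and $\theta$ depends only on the covariance matrix of $D$.

## 3 A Study of Image Models

We now show that the defect vanishes in the standard models. A random field on $\mathbb Z^d$ is called monotone if its restriction to every finite box is monotone. The instance is its restriction to a cube with $n$ pixels, and we assume that pixels are not constant.

**Proposition 3.1 (Summable covariances).** For a stationary monotone field with $\chi=\sum_v\operatorname{Cov}(X_0,X_v)<\infty$, we have $\sigma^2/n\to\chi$ and, with $\xi$ empty, $\theta\to0$.

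*Proof.* Covariances are nonnegative by Fact A.1. Hence $\sigma^2\ge n\operatorname{Var}X_0$, $\chi_v\le\chi$ and $\sigma^2/n\to\chi$. It follows that
$$\theta\le\frac1{\operatorname{Var}X_0}\sum_{v\in\mathbb Z^d}\min\Big\{\operatorname{Cov}(X_0,X_v),\frac{2\chi}\sigma\Big\},$$
which tends to zero by dominated convergence. ∎

For exponentially decaying covariances, this gives $\theta=O((\log n)^d/\sqrt n)$.

**FKG measures and the Ising model.** Suppose that $D$ is strictly positive on $\{0,1\}^n$ and satisfies the FKG condition
$$D(x\vee y)\,D(x\wedge y)\ge D(x)\,D(y).$$
Then $p_k(x_{<k})=\Pr[X_k=1\mid X_{<k}=x_{<k}]$ is nondecreasing [Gri06, Chapter 2]. Setting $X_k=\mathbf 1[\omega_k\ge1-p_k(X_{<k})]$, with $\omega_k$ uniform on $[0,1]$, shows that $D$ is monotone.

The FKG condition is preserved by marginals [KR80] and by limits. It therefore holds on every box for the plus and free states of the nearest-neighbor ferromagnetic Ising model. In the plus state, covariances decay exponentially at every temperature and external field other than the critical point. This was completed by Duminil-Copin, Goswami and Raoufi [DGR20]. So Proposition 3.1 applies at all these parameters. At the critical point, for $d\ge2$, the free state has $\chi=\infty$ [Sim80].

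**Dead leaves.** Occlusion models are a standard description of images [LMH01]. In a discrete version, there are layers $1,2,\ldots$, and each layer contains each translate of each shape independently, with a probability depending on the shape. These *leaves* are colored black or white independently. A pixel shows the first leaf that covers it, with ties in a layer broken by a translation-invariant order.

Give each potential leaf a latent variable with the ordered values black, absent, white. This is a monotone generator. Moreover, $\operatorname{Cov}(X_0,X_v)$ equals $\operatorname{Var}X_0$ times the probability that the two pixels show the same leaf. Thus Proposition 3.1 applies whenever the leaf seen at the origin has finite expected area.

**Gaussian images.** Here no rate of decay is needed. The linearization below is classical in the theory of long-range dependence [Taq75].

**Proposition 3.2.** Let $Z$ be Gaussian white noise on $\mathbb Z^d$ convolved with a nonnegative filter of unit $\ell_2$ norm. Let $X_v=q(Z_v)$ for a nonconstant nondecreasing $q:\mathbb R\to Q$. Then $X$ has a generator with $\theta\to0$.

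*Proof.* The correlation $R(v)=\mathbf E Z_0Z_v$ is nonnegative and tends to zero at infinity. If $q_j$ are the normalized Hermite coefficients of $q$, then $q_1>0$ and
$$\operatorname{Cov}(X_u,X_v)=\sum_{j\ge1}q_j^2R(u-v)^j.$$
If $R$ is summable, use Proposition 3.1. Otherwise, let $\xi$ be the white noise and let $\omega$ be empty. Then $\rho=0$ and
$$\lambda\le\frac{\sum_{u,v}R(u-v)^2}{q_1^2\sum_{u,v}R(u-v)}.$$
For each $\varepsilon>0$, the numerator is at most $\varepsilon\sum_{u,v}R(u-v)+O_\varepsilon(n)$. Since $\sum_{u,v}R(u-v)/n\to\infty$, we get $\lambda\to0$. ∎

A filter of order $|v|^{-(d+\alpha)/2}$, with $0<\alpha<d$, gives $R(v)\asymp|v|^{-\alpha}$ and $\sigma\asymp n^{1-\alpha/(2d)}$.

## 4 Inherent Bounds on Risk and Robustness for Monotone Distributions

**Theorem 4.1 (Harper's theorem for monotone distributions).** Let $D$ have a monotone generator with defect $\theta$. Let $\mu\in(0,1)$ and $r\ge0$.

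1. Every set $\mathcal E$ with $D(\mathcal E)\ge\mu$ satisfies
$$D(\mathcal E_r)\ \ge\ \Phi\big(\Phi^{-1}(\mu)+r/\sigma\big)-K\theta^{1/26}/\mu .$$
2. The smallest ball $\mathcal B$ with $D(\mathcal B)\ge\mu$ satisfies
$$D(\mathcal B_r)\ \le\ \Phi\big(\Phi^{-1}(\mu)+r/\sigma\big)+K\theta^{1/4}/\mu .$$

Part 1 bounds $\mathsf{Risk}^{\rm ER}_r$ for every classifier and every concept. Part 2 shows that the bound is attained by a classifier that errs exactly on the darkest images. We have not optimized the exponents. We derive three corollaries first and prove the theorem in Section 4.1.

For $z=\Phi^{-1}(1-\mu)$, put
$$J(\mu)=\int_0^\infty\big(1-T_t(\mu)\big)\,dt=z\Phi(z)+\varphi(z).$$
Let $\mathsf{Rob}^*(\mu)$ be the largest error-region robustness over all pairs $(h,c)$ with error at least $\mu$.

**Corollary 4.2 (Error-region robustness).** In the setting of Theorem 4.1,
$$\big|\mathsf{Rob}^*(\mu)/\sigma-J(\mu)\big|\le K\theta^{1/52}/\mu .$$

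*Proof.* Let $F=\operatorname{dist}(X,\mathcal E)$, where $D(\mathcal E)\ge\mu$. Cauchy–Schwarz gives $(\mathbf EF)^2\le(1-\mu)\mathbf EF^2$. Hence $\mu\,\mathbf EF^2\le\operatorname{Var}F\le\sigma^2$, by Fact A.1, and so $\Pr[F>t\sigma]\le1/(\mu t^2)$. The same argument for $(N+z)_+$, with $N$ standard normal, gives $1-T_t(\mu)\le1/(\mu t^2)$.

Now write $\mathbf EF/\sigma=\int_0^\infty(1-D(\mathcal E_{t\sigma}))\,dt$. Use Theorem 4.1 for $t\le\theta^{-1/52}$ and the two tail bounds for larger $t$. Part 1 gives the upper bound, and part 2 gives the lower bound. ∎

**Corollary 4.3 (The other definitions).** In the same setting, let $h$ be binary with $\Pr[h(X)=1]=\mu\in(0,1/2]$. For every concept $c$,
$$\mathsf{Risk}^{\rm CI}_r(h,c)\ \ge\ \mathsf{Risk}^{\rm PC}_r(h)\ \ge\ \Phi(z+r/\sigma)-\Phi(z-r/\sigma)-K\theta^{1/26}/\mu .$$
Up to the error term, equality holds when $h=c$ is the indicator of a ball.

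*Proof.* If $h(x')\ne h(x)$, then one of these two labels differs from $c(x)$. This gives the first inequality. For $\mathcal A=h^{-1}(1)$, we have
$$\mathsf{Risk}^{\rm PC}_r(h)=D(\mathcal A_r)+D((\mathcal A^c)_r)-1.$$
Apply Theorem 4.1 to both sets. If $\mathcal A=\{M\le m\}$, the prediction can change only when $|M-m|\le r$. Tightness then follows from Proposition 4.10 and Fact A.2. ∎

**Corollary 4.4 (Stationary sources).** For every stationary monotone field, with $\chi=\sum_v\operatorname{Cov}(X_0,X_v)\in(0,\infty]$, and every $\mu\in(0,1/2]$,
$$\lim_{n\to\infty}\frac{\mathsf{Rob}^*(\mu)}{\sqrt n}=J(\mu)\sqrt\chi .$$

*Proof.* For $\chi<\infty$, combine Proposition 3.1 and Corollary 4.2.

Suppose $\chi=\infty$. Split the cube into cubes of a fixed side $L$ and a remainder. Let $\sigma_L^2$ be the variance of the brightness of one small cube. By Fact A.1, replacing the brightnesses of the pieces by independent copies does not increase $\mathbf E|M-\mathbf EM|$. By Jensen's inequality, neither does then dropping the centered remainder. The classical central limit theorem now gives
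$$\liminf_n\frac{\mathbf E|M-\mathbf EM|}{\sqrt n}\ge\sqrt{\frac{2\sigma_L^2}{\pi L^d}},$$
and the right side tends to infinity with $L$.

Let $m$ be a median of $M$. Both $\{M\le m\}$ and $\{M\ge m\}$ have probability at least $1/2$. One of them is at expected distance at least $\frac12\mathbf E|M-m|\ge\frac14\mathbf E|M-\mathbf EM|$ from $X$. ∎

**Example.** Consider the stationary binary Markov chain that changes color with probability $p\le1/2$ at each step. It has $\chi=(1-p)/(4p)$. Every budget in the uniform column of Table 1 is therefore multiplied by $\sqrt{(1-p)/p}$. Runs of average length ten buy exactly a factor of three.

### 4.1 Proving Theorem 4.1

We first define a gradient adapted to the latent variables. We use it to prove a central limit theorem for $M$ and an approximate Bobkov inequality for every Lipschitz function. Finally, we integrate that inequality.

#### The martingale gradient

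Let $\mathcal F_k$ be generated by $\xi,\omega_1,\ldots,\omega_k$, and write $f_k=\mathbf E[f\mid\mathcal F_k]$. We regard functions of $X$ as functions of the latent variables.

For each $k\ge1$, take two more independent copies of $\omega_k$. Call the smaller one $\omega_k^-$ and the larger one $\omega_k^+$. At step $k$:

- $f^\pm$ is $f$ with $\omega_k$ replaced by $\omega_k^\pm$;
- $\langle\cdot\rangle$ is the average over $\omega_{k+1},\omega_{k+2},\ldots$;
- $\nabla_kf=\langle f^+-f^-\rangle$.

We usually suppress $k$, so that an expression such as $\nabla f$ denotes a sequence of random variables. For such sequences, put
$$(p,q)=\tfrac12\sum_k\mathbf E[p_kq_k],\qquad\|p\|^2=(p,p).$$
If $V,V'$ are $\mathcal F_k$-measurable, then
$$\operatorname{Cov}(V,V'\mid\mathcal F_{k-1})=\tfrac12\mathbf E\big[(V^+-V^-)(V'^+-V'^-)\mid\mathcal F_{k-1}\big].\tag{1}$$
Summing over martingale increments gives $(\nabla f,\nabla g)=\mathbf E\operatorname{Cov}(f,g\mid\xi)$.

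Set
$$a^v=\nabla X_v,\qquad\Delta=M^+-M^-,\qquad\delta=\nabla M=\langle\Delta\rangle=\sum_va^v.$$
Monotonicity gives $X^-\le X^+$. Therefore
$$0\le a^v\le1,\qquad \|X^+-X^-\|_1=\Delta,\qquad(a^u,a^v)=C_{uv},\qquad(a^v,\delta)=\chi_v .$$

Call $G:\mathcal X\to[-1,1]$ *slow* if it is $(1/\sigma)$-Lipschitz. A slow function satisfies $|G^+-G^-|\le\Delta/\sigma$ and $|\nabla G|\le\delta/\sigma$. For any $G$, write $\bar G$ for the sequence whose $k$th term is $G_{k-1}$.

The next lemma lets us estimate errors one pixel at a time.

**Lemma 4.5.** If $|e^v|\le Aa^v$ and $\|e^v\|^2\le A^2\chi_v/\sigma$ for every $v$, then $\|\sum_ve^v\|\le A\sigma\sqrt\rho$.

*Proof.* The first hypothesis gives $|(e^u,e^v)|\le A^2C_{uv}$. The second gives $|(e^u,e^v)|\le A^2(\chi_u+\chi_v)/\sigma$. Sum the smaller bound over all pairs. ∎

**Lemma 4.6 (Large moves are negligible).** Both $\langle\Delta\min\{1,\Delta/\sigma\}\rangle$ and $\delta\min\{1,\delta/\sigma\}$ have norm at most $\sigma\sqrt\rho$.

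*Proof.* These are the sums over $v$ of
$$e^v=\big\langle(X_v^+-X_v^-)\min\{1,\Delta/\sigma\}\big\rangle\qquad\text{and}\qquad e^v=a^v\min\{1,\delta/\sigma\},$$
respectively. In both cases $0\le e^v\le\min\{a^v,\delta/\sigma\}$, so $\|e^v\|^2\le(a^v,\delta)/\sigma=\chi_v/\sigma$. Apply Lemma 4.5. ∎

#### Decoupling

We now show that weighting the future by the size of a move hardly changes the mean of a slow function. This holds even though the move may be a very rare event.

**Lemma 4.7 (Decoupling).** Every slow $G$ satisfies
$$\big\|\langle G^-\Delta\rangle-\bar G\delta\big\|\le5\sigma\sqrt\rho .$$

*Proof.* The sequence inside the norm is $\sum_v(p^v+q^v)$, where
$$p^v=\big\langle(G^--\langle G^-\rangle)(X_v^+-X_v^-)\big\rangle,\qquad q^v=(\langle G^-\rangle-\bar G)\,a^v .$$
Each of $|p^v|$, $|q^v|$ and $|p^v+q^v|$ is at most $2a^v$. We will prove
$$\|p^v\|^2\le5\chi_v/\sigma,\qquad\|q^v\|^2\le6\chi_v/\sigma .$$
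Lemma 4.5 with $A=5$ then finishes the proof.

*The bound on $p^v$.* Let $\gamma_k=\operatorname{Cov}(X_v,G\mid\mathcal F_k)$. Then $|\gamma_k|\le1/2$, and $\gamma_k\to0$ as all the latent variables are revealed. Expanding the two covariances gives
$$\gamma^+-\gamma^-=p^v+\big\langle(X_v^+-\langle X_v^+\rangle)(G^+-G^-)\big\rangle .$$
Thus $|p^v|\le|\gamma^+-\gamma^-|+\delta/\sigma$. Multiply by $|p^v|$, and use $xy\le(x^2+y^2)/2$ on the first term and $|p^v|\le2a^v$ on the second. This yields
$$(p^v)^2\le(\gamma^+-\gamma^-)^2+4a^v\delta/\sigma.\tag{2}$$

By the law of total covariance and (1),
$$\gamma_{k-1}=\mathbf E[\gamma_k\mid\mathcal F_{k-1}]+w_k,\qquad w_k=\tfrac12\mathbf E[a^v_k\nabla_kG\mid\mathcal F_{k-1}].$$
Here $\sum_k\mathbf E|w_k|\le\chi_v/\sigma$. Using (1) again,
$$\begin{aligned}\|\gamma^+-\gamma^-\|^2&=\sum_k\big(\mathbf E\gamma_k^2-\mathbf E(\gamma_{k-1}-w_k)^2\big)\\&\le\sum_k\big(\mathbf E\gamma_k^2-\mathbf E\gamma_{k-1}^2+\mathbf E|w_k|\big)\le\chi_v/\sigma .\end{aligned}$$
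Together with (2), this proves the first bound.

*The bound on $q^v$.* Condition on $\mathcal F_{k-1}$. Let $x(s)$ and $m(s)$ be the averages of $X_v$ and $M$ over the future when $\omega_k=s$. Both functions are nondecreasing. Since $G$ is slow,
$$|q^v_k|\le\frac1\sigma\,\mathbf E_{\omega_k}\Big[\big(x(\omega_k^+)-x(\omega_k^-)\big)\,\big|m(\omega_k^-)-m(\omega_k)\big|\Big].$$
This involves three independent copies of $\omega_k$. The product in brackets is at most $(x(s)-x(s'))(m(s)-m(s'))$, where $s$ and $s'$ are the largest and smallest of the three. That in turn is at most the sum of the same nonnegative expression over all three pairs of copies.

Hence $\mathbf E|q^v_k|\le3\,\mathbf E[a^v_k\delta_k]/\sigma$. Since $|q^v|\le2$, we obtain $\|q^v\|^2\le6\chi_v/\sigma$. ∎

Write $M=\ell\cdot\xi+S(\omega)+U$ for the optimal decomposition in Definition 2.3. Its three terms are orthogonal, $\mathbf EU=0$, and $\mathbf EU^2=\lambda\sigma^2$. Define a clock by
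$$\tau_0=\frac{|\ell|^2}{\sigma^2},\qquad\tau_k=\tau_{k-1}+\frac{\mathbf E[\delta_k^2\mid\mathcal F_{k-1}]}{2\sigma^2},\qquad\tau=\lim_k\tau_k .$$
Since $\tau_k$ is $\mathcal F_{k-1}$-measurable,
$$\mathbf E[\tau G]=\tau_0\,\mathbf EG+(\bar G\delta,\delta)/\sigma^2.\tag{3}$$
We do not need $\tau$ to be concentrated. It is enough that it behaves like the constant $1$ when tested against slow functions.

**Lemma 4.8 (The clock).** Every slow $G$ satisfies $|\mathbf E[\tau G]-\mathbf EG|\le2\rho+4\sqrt\lambda$.

*Proof.* Fix $u,v$, and this time let $\gamma_k=\operatorname{Cov}(X_u,X_v\mid\mathcal F_k)$. The law of total covariance, summation by parts and (1) give
$$\begin{aligned}(\bar Ga^u,a^v)&=\sum_k\mathbf E[G_{k-1}(\gamma_{k-1}-\gamma_k)]\\&=\mathbf E[G\gamma_0]+\sum_k\mathbf E[(G_k-G_{k-1})\gamma_k]\\&=\mathbf E[G\gamma_0]+(\nabla G,\gamma^+-\gamma^-).\end{aligned}$$
When $\omega_k^-$ is replaced by $\omega_k^+$, both $\langle X_uX_v\rangle$ and $\langle X_u\rangle\langle X_v\rangle$ increase by an amount in $[0,a^u+a^v]$. So $|\gamma^+-\gamma^-|\le a^u+a^v$, and the last term has absolute value at most $(\chi_u+\chi_v)/\sigma$.

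Also, $\gamma_0\ge0$, so each of $|(\bar Ga^u,a^v)|$ and $|\mathbf E[G\gamma_0]|$ is at most $C_{uv}$. Their difference is therefore at most $2C_{uv}$ as well. Summing over $u,v$,
$$\big|(\bar G\delta,\delta)-\mathbf E[G\operatorname{Var}(M\mid\xi)]\big|\le2\rho\sigma^2 .$$

Finally, $\operatorname{Var}(M\mid\xi)=\operatorname{Var}(S+U\mid\xi)$. By Cauchy–Schwarz, this is within $(2\sqrt\lambda+\lambda)\sigma^2$ in $L^1$ of $\operatorname{Var}S=(1-\tau_0-\lambda)\sigma^2$. Substitute into (3). ∎

Call $\psi:\mathbb R\to\mathbb R$ *$\Lambda$-smooth* if $\psi'$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz. We always take $\Lambda\ge1$.

**Lemma 4.9 (Chain rule).** Let $F:\mathcal X\to\mathbb R$ be $1$-Lipschitz, let $\psi$ be $\Lambda$-smooth, and put $g=\psi(F/\sigma)$.

1. With $G=|\psi'(F/\sigma)|$, we have $|\nabla g|\le\bar G\delta/\sigma+e$ for some $e\ge0$ with $\|e\|\le7\Lambda\sqrt\rho$.
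2. If $F=M-\mathbf EM$ and $G=\psi'(F/\sigma)$, then $\|\nabla g-\bar G\delta/\sigma\|\le7\Lambda\sqrt\rho$.

*Proof.* Since $|F^+-F^-|\le\Delta$, Taylor's theorem gives
$$\Big|g^+-g^--\psi'(F^-/\sigma)\frac{F^+-F^-}\sigma\Big|\le2\Lambda\frac\Delta\sigma\min\Big\{1,\frac\Delta\sigma\Big\}.$$
In part 2 we have $F^+-F^-=\Delta$. In both parts $G/\Lambda$ is slow. Average over the future and apply Lemmas 4.6 and 4.7. ∎

#### A central limit theorem and a functional inequality

We combine the covariance formula with Stein's method, in the manner of Chatterjee [Cha08].

**Proposition 4.10.** The variable $W=(M-\mathbf EM)/\sigma$ satisfies
$$\sup_s\big|\Pr[W\le s]-\Phi(s)\big|\le K\theta^{1/4}.$$

*Proof.* Let $\psi$ be $2$-smooth, and split
$$\sigma W=\ell\cdot\xi+\big(M-\mathbf E[M\mid\xi]\big)+\mathbf E[U\mid\xi].$$
We compute the contribution of each term to $\mathbf E[W\psi(W)]$.

For the first term, replace $W$ inside $\psi$ by $W-U/\sigma$, integrate by parts in the Gaussian $\ell\cdot\xi$, and restore $W$. The contribution is $\tau_0\mathbf E\psi'(W)+O(\sqrt\lambda)$.

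The second term contributes $(\delta,\nabla\psi(W))/\sigma$. By Lemma 4.9 and (3), this equals $\mathbf E[(\tau-\tau_0)\psi'(W)]+O(\sqrt\rho)$.

The third term contributes $O(\sqrt\lambda)$, because $\mathbf EU=0$ and $\operatorname{Var}\psi(W)\le4$.

Lemma 4.8 now gives $|\mathbf E[W\psi(W)-\psi'(W)]|\le K\sqrt\theta$. Apply Fact A.3. ∎

**Proposition 4.11 (Approximate Bobkov inequality).** Let $F$ be $1$-Lipschitz, let $\eta\in(0,1/2)$, and let $\psi:\mathbb R\to[\eta,1-\eta]$ be $\Lambda$-smooth. With $g=\psi(F/\sigma)$ and $G=|\psi'(F/\sigma)|$,
$$I(\mathbf Eg)\le\mathbf E\,I(g)+\mathbf EG+K\Lambda^2\sqrt\theta/\eta^3 .$$

*Proof.* We follow the process
$$\Psi_k=\sqrt{I(g_k)^2+\tau_kG_k^2}.$$

*Step 1: revealing $\xi$.* We claim that
$$I(\mathbf Eg)\le\mathbf E\Psi_0+K\Lambda\lambda^{1/4}/\eta.\tag{4}$$
This is immediate if $\xi$ is empty. Otherwise, let $P_t$ be the Ornstein–Uhlenbeck semigroup in $\xi$, with $\omega$ fixed, and let $\partial$ be the gradient in $\xi$.

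The functions $M\pm F$ are nondecreasing in $\xi$, and so are $P_t(M\pm F)$. Hence $|\partial P_tF|\le|\partial P_tM|$ pointwise. By Fact A.4,
$$\mathbf E(F-P_tF)^2\le2\int_0^t\mathbf E|\partial P_sM|^2ds=\mathbf EM^2-\mathbf E(P_tM)^2\le(2t+\lambda)\sigma^2 .$$
Moreover, $|\partial P_tM|\le|\ell|+|\partial P_tU|$ and $\mathbf E|\partial P_tU|^2\le\lambda\sigma^2/t$.

Take $t=\sqrt\lambda$, or let $t\downarrow0$ if $\lambda=0$. The function $H=\mathbf E[\psi(P_tF/\sigma)\mid\xi]$ then satisfies
$$\mathbf E|H-g_0|\le K\Lambda\lambda^{1/4},\qquad\mathbf E\big(|\partial H|-\sqrt{\tau_0}\,G_0\big)_+\le K\Lambda\lambda^{1/4}.$$
Apply the Gaussian Bobkov inequality of Fact A.4 to $H$. Since $|I'|\le1/\eta$ on $[\eta,1-\eta]$, we obtain (4).

*Step 2: revealing $\omega_k$.* Put
$$s_k=\operatorname{Var}(g_k\mid\mathcal F_{k-1}),\qquad m_k=\mathbf E\big[|g_k-g_{k-1}|^3\mid\mathcal F_{k-1}\big].$$
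Expand $I$ to second order around $g_{k-1}$. Use $II''=-1$ and $|I'''|\le2/\eta^2$ from Fact A.2, together with $y^2\ge y_0^2+2y_0(y-y_0)$ at $y_0=I(g_{k-1})$. This gives
$$\mathbf E[I(g_k)\mid\mathcal F_{k-1}]^2\ge I(g_{k-1})^2-s_k-m_k/\eta^2 .$$
The Euclidean norm is convex and $\tau_k$ is $\mathcal F_{k-1}$-measurable. Jensen's inequality therefore gives
$$\mathbf E[\Psi_k\mid\mathcal F_{k-1}]^2\ge\mathbf E[I(g_k)\mid\mathcal F_{k-1}]^2+\tau_kG_{k-1}^2\ge\Psi_{k-1}^2-\zeta_k,$$
where
$$\zeta_k=\big(s_k-(\tau_k-\tau_{k-1})G_{k-1}^2\big)_++m_k/\eta^2 .$$
Since $\Psi_{k-1}\ge\eta/2$, it follows that
$$\mathbf E\Psi_k\ge\mathbf E\Psi_{k-1}-2\,\mathbf E\zeta_k/\eta.\tag{5}$$

*Step 3: summing the losses.* We have $\|\nabla g\|\le1/2$, because $g$ takes values in $[0,1]$. Lemma 4.9 gives
$$\big((\nabla g)^2-(\bar G\delta/\sigma)^2\big)_+\le2|\nabla g|\,e.$$
By (1), the first terms of the $\zeta_k$ thus have total expectation at most $2(|\nabla g|,e)\le7\Lambda\sqrt\rho$.

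Next, $|\nabla g|\le\min\{1,\Lambda\delta/\sigma\}$. Jensen's inequality and Lemma 4.6 give
$$\sum_k\mathbf Em_k\le\sum_k\mathbf E|\nabla_kg|^3\le2\,\|\nabla g\|\,\big\|(\nabla g)^2\big\|\le\Lambda^2\sqrt\rho .$$
Hence $\sum_k\mathbf E\zeta_k\le8\Lambda^2\sqrt\rho/\eta^2$.

Finally, $\Psi_k\le I(g_k)+\frac12(1+\tau_k)G_k$. Martingale convergence and Lemma 4.8 give
$$\limsup_k\mathbf E\Psi_k\le\mathbf E\,I(g)+\tfrac12\mathbf E[(1+\tau)G]\le\mathbf E\,I(g)+\mathbf EG+2\Lambda\theta .$$
Combine this with (4) and the sum of (5). ∎

#### From functions to sets

*Proof of Theorem 4.1.* Write $t=r/\sigma$. We may assume that $\theta$ is below a small absolute constant, since otherwise both claims are trivial.

*Part 1.* Let $Y=\operatorname{dist}(X,\mathcal E)/\sigma$, so that $\Pr[Y=0]\ge\mu$. Put $\varepsilon=\theta^{1/24}$ and $L=\sqrt{2\ln(1/\varepsilon)}$, and note that $\Phi(-L)\le\varepsilon$. We may assume $\mu\ge2\varepsilon$. Define the increasing function
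$$p(s)=\mathbf E\,\Phi\big((s-Y)/\varepsilon\big).$$

Apply Proposition 4.11 with $\eta=\varepsilon^2$, $\Lambda=\varepsilon^{-2}$ and
$$\psi(y)=\eta+(1-2\eta)\,\Phi\big((s-y)/\varepsilon\big).$$
Its error term is $K\varepsilon^2$, and $\mathbf EG\le p'(s)$. By Fact A.2, replacing $\psi(y)$ by $\Phi((s-y)/\varepsilon)$ inside $I$ costs at most $I(\eta)\le K\varepsilon^2L$ on each side. Also,
$$\mathbf E\,I\big(\Phi((s-Y)/\varepsilon)\big)=\mathbf E\,\varphi\big((s-Y)/\varepsilon\big)=\varepsilon p'(s).$$
We obtain
$$I(p(s))\le(1+\varepsilon)\,p'(s)+K\varepsilon^2L .$$
Whenever $p(s)\in[\varepsilon,1-\varepsilon]$, we have $I(p(s))\ge\varepsilon/2$, and so
$$\frac{d}{ds}\Phi^{-1}(p(s))=\frac{p'(s)}{I(p(s))}\ge1-K\varepsilon L\ge\frac12.\tag{6}$$

The definition of $p$ gives
$$p(\varepsilon L)\ge\mu-\varepsilon,\qquad D(\mathcal E_r)=\Pr[Y\le t]\ge p(t-\varepsilon L)-\varepsilon .$$
If $t\le2\varepsilon L$, then $D(\mathcal E_r)\ge\mu\ge T_t(\mu)-2\varepsilon L$. If $p(t-\varepsilon L)\ge1-\varepsilon$, then $D(\mathcal E_r)\ge1-2\varepsilon$.

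In the remaining case, (6) holds throughout $[\varepsilon L,t-\varepsilon L]$. On this interval $|\Phi^{-1}(p)|\le L$, so its length is at most $4L$. Integrating (6),
$$\Phi^{-1}\big(p(t-\varepsilon L)\big)\ge\Phi^{-1}(\mu-\varepsilon)+t-K\varepsilon L^2 .$$
By Fact A.2, in every case $D(\mathcal E_r)\ge T_t(\mu)-K\varepsilon L^2/\mu$. Since $\varepsilon L^2\le K\theta^{1/26}$, part 1 follows.

*Part 2.* Let $\kappa=K\theta^{1/4}$ be the bound in Proposition 4.10. Write $\mathcal B=\{W\le w\}$ with $w$ minimal. Then $\Pr[W<w]\le\mu$, so $\Phi(w)\le\mu+\kappa$. Since $M$ is $1$-Lipschitz, $\mathcal B_r\subseteq\{W\le w+t\}$. Therefore
$$D(\mathcal B_r)\le T_t(\Phi(w))+\kappa\le T_t(\mu)+2\kappa/\mu,$$
again by Fact A.2. ∎

## 5 Conclusions

The bounds of [DMM18] hold well beyond independent bits. For monotone distributions with small defect, balls remain asymptotically optimal error regions and the optimal risk curve remains Gaussian. Correlation only replaces $\sqrt n/2$ by the standard deviation of the brightness. A stationary monotone source permits robustness of larger order than $\sqrt n$ exactly when its covariances are not summable.

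Several questions remain. For the critical Ising model we show that the $\sqrt n$ barrier fails, but we do not know whether balls are optimal. We also do not know whether monotonicity can be weakened to positive association, or when the theorem extends down to radius one.

Some structure beyond covariances is needed. The uniform distribution on the Hadamard code of length $2^k-1$ has the covariance matrix of independent bits, yet its points are more than $n/2$ apart. Identifying the right structure for natural images is the main open direction.

## Appendix A: Some Standard Facts

**Fact A.1 (Positive dependence).** By Harris's inequality, bounded nondecreasing functions of independent real variables have nonnegative covariance. We use two consequences.

1. If $D$ is monotone and $F$ is $1$-Lipschitz, then $\operatorname{Var}F\le\sigma^2$ [New80]. Indeed, $M\pm F$ are nondecreasing, so $\operatorname{Cov}(M+F,M-F)\ge0$.
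2. If $S_1,\ldots,S_k$ are bounded nondecreasing functions of the latent variables and $f:\mathbb R\to\mathbb R$ is convex, then replacing the $S_i$ by independent copies does not increase $\mathbf Ef(\sum_i S_i)$ [DDR01].

**Fact A.2 (The Gaussian profile).** The function $I$ is concave and symmetric about $1/2$, with $0\le I<1/2$, $I'=-\Phi^{-1}$ and $II''=-1$. For $0<\eta\le1/2$, on the interval $[\eta,1-\eta]$,
$$I\ge\eta/2,\qquad|I'|\le1/\eta,\qquad|I'''|\le2/\eta^2 .$$
These follow from concavity, the identity $I'''=I'/I^2$, and Mills' inequality $I(p)\ge\min\{p,1-p\}\,|\Phi^{-1}(p)|$. If $|p-p'|\le\eta$, then
$$|I(p)-I(p')|\le I(\eta)\le K\eta\sqrt{\ln(1/\eta)}.$$
For $t\ge0$, the map $T_t:[0,1]\to[0,1]$ is increasing and concave, with $T_t(0)=0$. Hence $|T_t(\mu')-T_t(\mu)|\le|\mu'-\mu|/\mu$.

**Fact A.3 (Stein's method [CGS11]).** If $|\mathbf E[W\psi(W)-\psi'(W)]|\le b$ for every $2$-smooth $\psi$, then $W$ is within Wasserstein-1 distance $b$ of a standard Gaussian. Consequently, $\sup_s|\Pr[W\le s]-\Phi(s)|\le2\sqrt b$.

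**Fact A.4 (Gaussian analysis).** The semigroup $P_t$ multiplies the Hermite component of degree $j$ by $e^{-jt}$. Thus, for square-integrable $f$,
$$\mathbf E(f-P_tf)^2\le\mathbf Ef^2-\mathbf E(P_tf)^2=2\int_0^t\mathbf E|\partial P_sf|^2ds,\qquad\mathbf E|\partial P_tf|^2\le\frac{\mathbf Ef^2}{t} .$$
Bobkov's inequality [Bob97, BL96] states that a function $H$ of finitely or countably many standard Gaussians, with values in $[0,1]$ and square-integrable gradient, satisfies
$$I(\mathbf EH)\le\mathbf E\sqrt{I(H)^2+|\partial H|^2}.$$
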